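# Combinatorial Optimization over Long Horizons: PSPACE-completeness and a Frobenius theorem for matroids

Claude

*Autonomous unpublished manuscript*

## Abstract

In the over-time model of Adjiashvili, Bosio and Weismantel, a feasible set is chosen at each of $T$ time steps, and an element that is activated stays for its whole duration. The integer knapsack is the simplest problem of this kind, and it becomes periodic once $T$ is large compared with the durations. We ask whether a long horizon also simplifies other problems over time.

Our main result is that for matchings it does not. With $T$ written in binary, deciding whether a perfect matching over time exists is PSPACE-complete, even in bipartite graphs of maximum degree three with durations 1 and 2. There are such graphs in which, for all large odd $T$, every optimal solution changes its matching exponentially often.

Matroids behave like the knapsack. For positive weights, a gcd rule determines the long horizons over which the static optimum can be sustained, and matroids are the only independence systems that always obey this rule. With unit weights, matroid optimization over time has a closed-form solution once $T$ exceeds a polynomial in the rank and the largest duration. For $T=3$, in contrast, it is APX-hard already for forests with unit weights, which answers a question of the above authors.

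## 1 Introduction

A planning problem whose data do not change with time is usually expected to have a simple long-run solution: use the best static solution almost throughout, and make corrections near the ends. This paper tests that expectation in the model of Adjiashvili, Bosio and Weismantel [1].

Let $(A,\mathcal X)$ be a set system with weights $w_a\in\mathbb Q$ and durations $\tau_a\in\mathbb N_+$, and write $[n]=\{1,\dots,n\}$. A *solution over time* with *horizon* $T$ is a sequence $(S_1,\dots,S_T)$ of members of $\mathcal X$ in which, for every $a$, the set $\{t:a\in S_t\}$ splits into intervals of length $\tau_a$. These intervals are the *activations* of $a$. We write $\mathrm{Opt}(T)$ for the maximum of $\sum_t w(S_t)$, and call an index $t$ with $S_t\ne S_{t+1}$ a *change*. As in [1], the horizon is written in binary. An *independence system* (IS) is a set system closed under taking subsets.

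Let $w^*$ be the static optimum and $\mathcal X^*$ the family of sets attaining it. Call $T$ *lossless* if $\mathrm{Opt}(T)=Tw^*$, that is, if $\mathcal X^*$ has a solution over time with horizon $T$. It is observed in [1] that every common multiple of the durations is lossless. Our question is the following.

*Which other horizons are lossless, and does the answer become simple when $T$ is large?*

Solutions can be concatenated, so the lossless horizons are closed under addition. We call their greatest common divisor $\pi$ the *period*. All sufficiently large multiples of $\pi$ are lossless. For the uniform matroid of rank one with unit weights, the lossless horizons are the sums of durations, and the question is the classical Frobenius problem.

The first interesting case has durations 1 and 2. Every even horizon is then lossless. For an odd horizon, repeating a static optimum of an IS loses weight only in the last step. Our main result says that deciding whether this loss can be avoided is as hard as any problem in PSPACE.

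**Theorem 1.** *Deciding whether a graph $G$ has a perfect matching over time, for a horizon given in binary, is* PSPACE*-complete. This holds even if $G$ is bipartite, $\Delta(G)\le3$, all durations are 1 or 2, and the input includes a list of all perfect matchings of $G$.*

The same hardness follows for maximum matching over time with unit weights, for which [1] proves NP-hardness and APX-hardness. In particular, its decision version is not in NP unless NP = PSPACE. In the cooperative scheduling application of [1], Theorem 1 concerns the question of whether all machines can be kept busy when each good needs two of them.

The construction also gives an unconditional bound.

**Theorem 2.** *For every $n\ge 2$ there is a bipartite graph with $O(n)$ vertices, maximum degree at most three, unit weights and durations 1 and 2, such that all large odd horizons are lossless, but every optimal solution for a lossless odd horizon has at least $2^{n-1}$ changes.*

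The approximation algorithms of [1] return compactly encoded solutions. Optimal solutions are unlikely to have such encodings, and the additive error of plain repetition cannot be improved much.

**Corollary 1.** *Consider the graphs of Theorem 1, with $N$ vertices and unit weights.*

*(a) Unless* PSPACE $=\Sigma_2^p$*, there need not be an optimal solution described by a polynomial-size circuit that maps $t$ to the set of edges activated at time $t$.*

*(b) Repeating a perfect matching is optimal up to an additive error of $N/2$. For every $\epsilon>0$, computing $\mathrm{Opt}(T)$ up to an additive error of $N^{1-\epsilon}$ is* PSPACE*-hard.*

We next identify the systems that behave like the knapsack. Discard the elements that lie in no member of $\mathcal X^*$. Take the finest partition of the remaining elements such that $\mathcal X^*$ is the product of its restrictions to the parts, and call the parts *blocks*. Let $g_K$ be the gcd of the durations in a block $K$. We say that the *gcd rule* holds if $\pi$ is the least common multiple of the numbers $g_K$.

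**Theorem 3.** *(a) An IS satisfies the gcd rule for all positive weights and all durations if and only if it is a matroid.*

*(b) Consider a matroid of rank $r$ with positive weights and durations at most $\theta$, and let $T_0=3r^2\theta^2(1+\log_2\theta)$. Every multiple $T\ge T_0$ of $\pi$ is lossless. If all weights are 1, then for every $T\ge T_0+\theta$,*
$$\mathrm{Opt}(T)=\sum_K \operatorname{rank}(K)\,g_K\lfloor T/g_K\rfloor .$$
*In both cases an optimal solution with $O(r^2\log 2\theta)$ changes can be found in polynomial time, given an independence oracle.*

It is asked in [1] whether matroid optimization over time has a PTAS or is APX-hard. We settle this, which also shows that some lower bound on $T$ is needed in Theorem 3.

**Theorem 4.** *Finding a maximum weight forest over time is* APX*-hard, even if $T=3$ and all weights are 1.*

For $T\le2$ the problem is polynomial [1]. Thus, with unit weights and durations at most three, both forests and bipartite matchings are APX-hard at $T=3$. Over long horizons the first problem becomes easy and the second PSPACE-hard.

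Section 2 discusses earlier work. Section 3 translates the question into a recoloring problem and proves Theorems 1–3, and Section 4 lists open questions. Appendix A contains the proofs of an auxiliary lemma, of Corollary 1 and of Theorem 4. Appendix B proves the claims used for Theorem 1.

## 2 Related Work

The model comes from [1], whose main result turns a $\beta$-approximation for an IS into an $\alpha\beta$-approximation over time, with $\alpha\approx1.691$. It was developed further with Zenklusen under the name of time-expanded packings [2]. We have not been able to consult the full text of [2], and our comparisons are with [1]. The eventual periodicity of the knapsack function is due to Gilmore and Gomory [8]. For the Frobenius problem see [15]. Whether optimal schedules have short descriptions is a recurring issue in high-multiplicity scheduling [4].

Orlin [13] showed that periodic versions of many NP-complete problems are PSPACE-complete. Recently Fotakis et al. [6] proved the same for pinwheel scheduling, using exponentially large deadlines. In Theorem 1 the static problem is solved by reading a list, and $T$ is the only large number. Multistage optimization [10] and temporal matching [12] differ from our setting in that costs or edges vary with time.

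Our reduction starts from the reconfiguration problem for satisfiability of Gopalan et al. [9]. It passes through mazes with doors and switches, a standard device in the complexity of games [16]. Reconfiguring perfect matchings is PSPACE-complete when each step switches a 4-cycle [3]. In our problem a step may replace the whole matching, and no initial or final matching is prescribed. The new task is to enforce a step-by-step computation through durations alone.

The exchanges in the proof of Theorem 3 follow Lubiw and Pathak [11], who showed that the labels on a base can be permuted freely within a connected component. We add a way to time these exchanges. The converse in Theorem 3(a) is in the spirit of the description of matroid polytopes by their edge directions [7].

## 3 Results

Fix a nonempty set system $(A,\mathcal X)$ and a set $D\subseteq A$. A *state* is a set $S\in\mathcal X$ with a coloring of $S\cap D$ by 0 and 1. Two states are joined by a *$c$-move* if they have the same elements of color $1-c$. This relation is symmetric. We call $D$ *flexible* if some sequence of moves leads from a state that uses only color 0 to a state that uses only color 1.

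**Proposition 1.** *Let $Q$ be a prime power, let $D=\{a: Q\mid\tau_a\}$, and let $L$ be the least common multiple of the durations.*

*(a) If $(S_1,\dots,S_T)$ is a solution over time and $Q\nmid T$, then the sets $S_t$ can be colored to give a sequence of moves showing that $D$ is flexible. The state changes only when $S_t$ changes.*

*(b) If $D$ is flexible, there is a solution over time with horizon $T\le3^{|A|}L$ and $Q\nmid T$.*

*Proof.* Let *instant* $b$ be the moment between steps $b$ and $b+1$.

(a) Give instant $b$ color 0 if $Q\mid b$, and color 1 otherwise. An activation of an element of $D$ starts and ends at instants of the same color, and we give it that color. Passing an instant of color $c$ is then a $c$-move. All activations in $S_1$ start at instant 0, and all those in $S_T$ end at instant $T$. Finally, two states that have the same set and share one color class are equal.

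(b) If $Q\nmid L$, take $T=L$. Otherwise let $R$ be the least common multiple of the durations outside $D$. Then $R\mid L$, and $Q\nmid R$ because $Q$ is a prime power.

Take a shortest sequence of states $\sigma_1,\dots,\sigma_k$ showing flexibility, so that $k\le3^{|A|}$. Let the move from $\sigma_j$ to $\sigma_{j+1}$ be a $c_j$-move, and put $c_0=0$ and $c_k=1$. Let $b_0=0$, and let $b_j$ be the least integer above $b_{j-1}$ with $b_j\equiv c_jR\pmod L$. Use the set of $\sigma_j$ between instants $b_{j-1}$ and $b_j$. The horizon $T=b_k$ is at most $kL$ and is not divisible by $Q$.

All $b_j$ are multiples of $R$, so the durations outside $D$ are respected. For $a\in D$, consider a maximal run $\sigma_i,\dots,\sigma_j$ in which $a$ is present with color $c$. Then $c_{i-1}=c_j=c$, so the run lasts for a multiple of $L$. □

Applied to $\mathcal X^*$, this says that a prime power $Q$ divides the period exactly when $\{a:Q\mid\tau_a\}$ is not flexible. So the period of any instance is determined by instances with durations 1 and 2. For such an instance, let $D$ be the set of elements of duration 2. Since a solution can always be extended by two steps,

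$$D\text{ is flexible}\iff\text{a solution over time with horizon }3^{|A|+1}\text{ exists.}\tag{1}$$

### 3.1 Matchings over long horizons

A *maze* on bits $x_1,\dots,x_n$ is a multigraph whose vertices are *rooms* and whose edges are *corridors*. A corridor may carry a *door*, which is a literal $x_i$ or $\neg x_i$. A walker can pass it, in either direction, only while the literal is true. For each $i$, one room holds the *switch* of $x_i$, where the walker may flip that bit.

The *entrance* is the end of a pendant path with doors $\neg x_1,\dots,\neg x_n$. The *exit* is the end of a pendant path with doors $x_1,\dots,x_n$. These two paths contain no switch. The maze is *solvable* if a walker who starts at the entrance with all bits false can reach the exit. Walks are reversible, and the pendant paths ensure the following.

(∗) A walk that starts at the entrance with all bits false, or at the exit with all bits true, has all bits false whenever it is at the entrance and all bits true whenever it is at the exit.

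The next lemma uses standard ideas and is proved in Appendix A.

**Lemma 1.** *(a) Deciding whether a maze is solvable is* PSPACE*-hard.*

*(b) For every $n\ge2$ there is a solvable maze of size $O(n)$ in which every solving walk passes through more than $2^{n-1}$ different bit vectors.*

We now prove the main result, restated here.

**Theorem 1.** *Deciding whether a graph $G$ has a perfect matching over time, for a horizon given in binary, is* PSPACE*-complete. This holds even if $G$ is bipartite, $\Delta(G)\le3$, all durations are 1 or 2, and the input includes a list of all perfect matchings of $G$.*

*Proof.* For membership, guess the matchings one at a time, storing only $t$ and the remaining duration of each active edge, and apply Savitch's theorem.

For hardness we start from a maze. The perfect matchings of $G$ will be the source–sink paths of an acyclic digraph. A path can change color only if a boundary between the two colors travels from one of its ends to the other. This boundary will be the walker, and the bits will be stored in the colors of nodes that the path avoids.

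*The floor plan.* We first turn the maze into a simple bipartite graph $F$ with sides $U$ and $V$, placing all rooms in $U$.

- Replace every corridor by a path of length six. For a door $x_i$, give the *label* $i$ to one vertex at distance two from an end of the path. For a door $\neg x_i$, give it to the middle vertex. The labeled vertex is in $U$ in the first case and in $V$ in the second.
- At the room holding the switch of $x_i$, attach a cycle of length six. Choose on it an edge $u_iv_i$ whose ends are at distances two and three from the room, and call it the *switch edge*.
- Attach to the entrance an edge $e_{\rm in}$ with a new end $v_0\in V$. Attach to the exit a path of length two, whose last edge $e_{\rm out}$ ends in $u_0\in U$.

Labeled vertices and switch edges are called *marks*. Distinct marks are at distance at least four.

Given the bits, an edge is *open* unless it has an end in $U$ labeled $i$ with $x_i$ false, or an end in $V$ labeled $i$ with $x_i$ true. Let the walker now stand on open edges, step between open edges with a common end, and flip $x_i$ only on $u_iv_i$. This merely adds positions inside the corridors and on the cycles. Hence solvability and (∗) carry over, with $e_{\rm in}$ and $e_{\rm out}$ as entrance and exit.

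*The digraph.* The digraph $\Gamma$ has the nodes $U\cup V$, a source $s$, a sink $s'$, and nodes $p_i,m_i,q_i$ for $i\in[n]$. Its arcs are:

- $u\to v$ for each edge $uv$ of $F$ with $u\in U$, except the switch edges;
- $u_i\to m_i\to v_i$ and $s\to p_i\to m_i\to q_i\to s'$ for each $i\in[n]$;
- for $u\in U$, the arc $m_i\to u$ if $u$ is labeled $i$, and $s\to u$ if it is unlabeled;
- for $v\in V$, the arc $v\to m_i$ if $v$ is labeled $i$, and $v\to s'$ if it is unlabeled;
- the two *shortcuts* $s\to v_0$ and $u_0\to s'$.

The $m_i$ are the *memory nodes*. All other nodes except $s$ and $s'$ are *anchors*. A *route* is a directed path from $s$ to $s'$. A *link* is a directed path between two non-memory nodes that is either a single arc or has one memory node as its interior. All claims in this proof are proved in Appendix B.

**Claim 1.** *The digraph $\Gamma$ is acyclic. Every route has at most seven nodes and contains an anchor. Every link other than a shortcut is the only directed path between its ends.*

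*The graph.* Replace each anchor by an arc, so that its incoming arcs enter the tail and its outgoing arcs leave the head. Then reduce all in-degrees and out-degrees to at most two by inserting binary trees. Neither operation changes the set of routes.

For each node $y$ of the resulting digraph, create a vertex $y^+$ unless $y=s'$, and a vertex $y^-$ unless $y=s$. The graph $G$ has an edge $y^+z^-$ for each arc $y\to z$, and an edge $y^-y^+$ for each $y\ne s,s'$. It is bipartite, has maximum degree at most three, and has size linear in that of the maze.

The arcs used by a perfect matching form a route together with disjoint directed cycles, and there are no such cycles. So perfect matchings correspond bijectively to routes, and $y^-y^+$ is used exactly when the route avoids $y$. By Claim 1 they can be listed in polynomial time.

Give duration 2 to the edges representing anchors and to the edges $m_i^-m_i^+$, and let $D$ be the set of these edges. All other edges have duration 1. A state is thus a route together with a coloring of *the anchors on it and the memory nodes off it*. By (1) and Lemma 1(a), it suffices to prove that $D$ is flexible if and only if the maze is solvable.

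**Claim 2.** *If the maze is solvable, then $D$ is flexible.*

For the converse, call a state *uniform* if all its anchors have the same color. Call it *split* if the color of the anchors changes exactly once along the route. A split state has a *left color* and a *right color*, and the link where they meet is its *wall*.

**Claim 3.** *A move from a uniform or split state leads to a uniform or split state, and one of the following holds.*

1. *Both states are uniform, of the same color.*
2. *Both are split, with the same left color, and their walls have the same first node or the same last node.*
3. *One is uniform, of color $c$, and the other is split. The split state has either wall $e_{\rm in}$ and right color $c$, or wall $e_{\rm out}$ and left color $c$.*

In a uniform or split state we define the *content* of $m_i$ as follows. If $m_i$ is off the route, it is the color of $m_i$. If $m_i$ is on the route but not in the wall, it is the common color of its two neighbors on the route. If $m_i$ is in the wall, it is undefined.

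**Claim 4.** *If the content of $m_i$ is defined both before and after a move, it does not change.*

Now take a sequence of moves showing that $D$ is flexible. By Claim 3 it consists of uniform states and of maximal runs of split states, which we call *phases*. The left color is constant during a phase. Call a uniform state *clean* if all contents equal its color. The first state is clean, and a move between uniform states preserves both color and cleanliness.

Consider a phase that follows a clean state. To each of its states we assign an edge of $F$. This is the wall if the wall is a single arc, and it is $u_iv_i$ if the wall passes through $m_i$. We let $x_i$ be true if the content of $m_i$ is the left color, and false if it is the right color. While the content is undefined, $x_i$ keeps its previous value. All contents are defined in the first state of the phase, by Claim 3. We check that this describes a walk.

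- *The edges are open.* Suppose the wall is $u\to v$ and $u$ is labeled $i$. The only predecessor of $u$ is $m_i$, so $m_i$ lies to the left of the wall and $x_i$ is true. Likewise $x_i$ is false if $v$ is labeled $i$. Switch edges are always open.
- *Consecutive edges are equal or adjacent.* Suppose two consecutive walls have the same first node $a$; the other case is symmetric. If $a\in U$, both edges contain $a$. Otherwise the only successor of $a$ is some $m_i$, and both edges are $u_iv_i$.
- *Flips occur at switches.* By Claim 4, $x_i$ can change only when the wall leaves $m_i$. We regard this as a flip on $u_iv_i$ followed by a step.

By Claims 3 and 4, the walk starts on $e_{\rm in}$ with all bits false or on $e_{\rm out}$ with all bits true. The preceding uniform state has the right color in the first case and the left color in the second. The walk also ends on one of these two edges. If it ends on $e_{\rm in}$, all bits are false by (∗), so the next uniform state has the right color and is clean. If it ends on $e_{\rm out}$, the next uniform state has the left color and is clean.

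By induction all uniform states are clean, and their color changes only across a phase that leads from one of $e_{\rm in},e_{\rm out}$ to the other. The color does change, so such a phase exists. Its walk, reversed if necessary, solves the maze. □

*Proof of Theorem 2.* Apply the construction to the maze of Lemma 1(b). By Claim 2 and (1), all large odd horizons are lossless. An optimal solution for a lossless odd horizon is a perfect matching over time. Color it by Proposition 1(a). As shown above, one of its phases describes a solving walk, up to reversal, so the bit vector changes at least $2^{n-1}$ times. It changes only when the state does, and the state changes only when the matching does. □

### 3.2 Matroids over long horizons

We use three standard facts (see [14]).

- The maximum weight bases of a matroid are the bases of a matroid $M^*$. It is the direct sum, over the weight values $\lambda$, of the minors obtained by contracting the elements heavier than $\lambda$ and deleting the lighter ones.
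- The *fundamental graph* of a base $B$ joins each $e\notin B$ to the elements of $B$ in its fundamental circuit. Its components are the connected components of the matroid.
- An IS is a matroid if and only if the greedy algorithm is optimal for all nonnegative weights.

*Proof of Theorem 3.* Consider a matroid with positive weights. Then $\mathcal X^*$ consists of the bases of $M^*$, and the blocks are the connected components of $M^*$ other than loops. A horizon is lossless exactly when every block has a base over time with that horizon. So assume for now that there is one block, of rank $r$, whose durations have gcd $g$.

*Necessity.* All bases have the same size. Hence, whenever an activation starts at a positive instant, another one ends there. By induction on time, all activations start and end at multiples of $g$, and so $g\mid T$.

*Sufficiency.* Let $g\mid T$ and $T\ge T_0$. Choose a set $P$ of at most $1+\log_2\theta$ elements whose durations have gcd $g$. This can be done greedily, because each useful new element at least halves the gcd.

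Place one token on each element of a base $B$. An *exchange* moves one token to a free element so that the occupied elements again form a base. If $a,a'\in B$ lie in the fundamental circuit of $e$, the three exchanges
$$a\to e,\qquad a'\to a,\qquad e\to a'$$
pass through the bases $B-a+e$ and $B-a'+e$ and swap the tokens on $a$ and $a'$. The fundamental graph is connected, so at most $r-1$ swaps bring a given token to any given element of $B$. Two more exchanges take it to a given element outside $B$ and back. Hence there is a sequence of $k\le3r^2|P|$ exchanges during which every token visits every element of $P$.

We perform the $j$-th exchange at an instant in the window $((j-1)\theta^2,j\theta^2]$. The exchanges then occur in the given order, so the occupied set is always a base. Within the windows, each token can choose its instants independently of the others.

Suppose a token visits $e_0,\dots,e_\ell$ in this order, and put $\mu=\tau_{e_\ell}$. These durations have gcd $g$, so there are integers $\nu_h$ with
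$$\sum_{h=0}^{\ell-1}\nu_h\tau_{e_h}\equiv T\pmod\mu .$$
Put $b_0=0$. For $h=0,\dots,\ell-1$, let the token leave $e_h$ at an instant $b_{h+1}$ in the appropriate window with
$$b_{h+1}-b_h\equiv\nu_h\tau_{e_h}\pmod{\mu\tau_{e_h}} .$$
Such an instant exists because the modulus is at most $\theta^2$. The stay on $e_h$ is then a multiple of $\tau_{e_h}$. Moreover $b_\ell\le k\theta^2\le T$ and $b_\ell\equiv T\pmod\mu$, so the last stay is a multiple of $\mu$. This gives a base over time with horizon $T$.

Applying both directions to all blocks proves the gcd rule for matroids and the first assertion of (b).

*Unit weights.* Here $M^*$ is the given matroid. At most $\operatorname{rank}(K)$ activations from a block $K$ overlap at any time. Being intervals, they split into $\operatorname{rank}(K)$ families of disjoint intervals. The total length of each family is at most $T$ and is a multiple of $g_K$, which gives the upper bound. It is attained by using the horizon $g_K\lfloor T/g_K\rfloor\ge T_0$ in block $K$. All steps take polynomial time. The bound on the number of changes follows from $\sum_K\operatorname{rank}(K)^2\le r^2$.

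*The converse in (a).* Suppose the IS is not a matroid. Then greedy fails for some weights, and after a perturbation these are positive and distinct. Let $C$ be the open cone of positive weights having the same strict order. The greedy set is the same throughout $C$, and it is the unique optimum when the weights decrease fast enough.

So $C$ meets the interiors of at least two maximal cones of the normal fan of the convex hull of $\mathcal X$. Being open and convex, $C$ contains a rational vector $w$ whose optimal face is an edge, that is, $\mathcal X^*=\{S,S'\}$. Since $w$ is positive, neither set contains the other. Since its entries are distinct, $|S\triangle S'|\ge3$.

Give duration 2 to one element of $S\setminus S'$ and to one element of $S'\setminus S$, and duration 1 to all others. The blocks are $S\triangle S'$ and the single elements of $S\cap S'$, so every $g_K$ equals 1. But in a solution over time for $\mathcal X^*$, exactly one of the two elements of duration 2 is active at each step. Hence $\pi=2$, and the gcd rule fails. □

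The threshold $T_0$ has to grow with the rank. Consider spanning trees of a cycle with $r+1$ edges, one of duration 1 and the others of duration 2. For a lossless odd $T$, each of the $r$ families of intervals above must contain an activation of the short edge, so $T\ge r$.

## 4 Conclusion and Future Work

The long-run behavior of the integer knapsack extends to matroids, in the form of a gcd rule that holds from a polynomial threshold on. For every other independence system the rule fails for some weights and durations. For bipartite matchings it cannot be replaced by any polynomial-time criterion unless P = PSPACE. We close with three questions.

**Weighted matroids.** For general weights, Theorem 3 does not determine $\mathrm{Opt}(T)$ when $T$ is long but not lossless. Is the decision problem in NP when the durations are bounded?

**The Frobenius number of a matroid.** For bounded durations, the worst-case threshold lies between $\Omega(r)$ and $O(r^2)$. What is its true order?

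**Restricted graphs.** Does Theorem 1 hold for planar graphs, or for graphs of bounded treewidth?

## Appendices

### A Complexity proofs

*Proof of Lemma 1.* (a) The following problem is PSPACE-complete [9]: given a 3-CNF formula and two satisfying assignments $y,y'$, decide whether single flips lead from $y$ to $y'$ through satisfying assignments. By negating variables we may assume that $y$ is all false. We may also assume that no clause contains complementary literals.

The maze has one bit $x_i$ for each variable and one further bit $z$. The entrance and exit paths are attached to a hub room. Each bit has its own switch room, joined to the hub by its own branch.

- The branch of $z$ is a path whose doors express $x=y'$.
- The branch of $x_i$ offers two ways. One is a corridor with door $z$. The other is a doorless corridor followed by a chain of bundles of parallel corridors, one bundle for each clause involving $x_i$. The doors of a bundle are the literals of that clause on other variables.

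No door of a branch mentions the bit of that branch, so the walker can always return to the hub. Until $z$ is first set, the possible flips of the $x_i$ are exactly those that keep the formula satisfied. Thus $z$ can be set if and only if $y'$ is reachable. The exit requires $z$, and once $z$ is set all other bits can be made true.

(b) Take a path of rooms $h_0,\dots,h_{n-2}$, with door $\neg x_j$ between $h_{j-1}$ and $h_j$. Attach the entrance and exit paths to $h_0$. Join the switch room of $x_1$ to $h_0$ without a door. For $i\ge2$, join the switch room of $x_i$ to $h_{i-2}$ with door $x_{i-1}$.

Beyond the door $\neg x_j$ only bits of index at least $j+2$ can be flipped. So $x_1$ can always be flipped, and for $i\ge 2$ the bit $x_i$ can be flipped exactly when $x_{i-1}$ is the first true bit. These are the moves of the Chinese rings puzzle. They arrange $\{0,1\}^n$ in a single path, the reflected Gray code, which starts at the zero vector. On this path $x_n$ first becomes true after $2^{n-1}$ steps. □

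*Proof of Corollary 1.* (a) Suppose such circuits always exist. To decide the problem of Theorem 1, guess a circuit. Then verify, for all $t$, that the edges activated at $t$ and the edges of duration 2 activated at $t-1$ cover every vertex exactly once, and that no activation extends beyond $T$. This puts a PSPACE-complete problem in $\Sigma_2^p$.

(b) Repetition loses at most one unit on each of $N/2$ edges. For hardness, take $k$ disjoint copies of an instance of Theorem 1. The optimum is either $TN/2$ or at most $TN/2-k$, and a polynomially large $k$ gives $k>2N^{1-\epsilon}$. □

**Theorem 4.** *Finding a maximum weight forest over time is* APX*-hard, even if $T=3$ and all weights are 1.*

*Proof.* Consider 3-CNF formulas in which every variable occurs in exactly five clauses, once in each. For some $\eta>0$ it is NP-hard to distinguish the satisfiable ones from those in which every assignment violates an $\eta$ fraction of the clauses [5].

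Replace the five occurrences of each variable by five new variables, tied together by a cycle of implications. An assignment violating $k$ clauses of the new formula gives one violating at most $5k$ clauses of the old formula, so a constant gap remains. Now every variable occurs in three clauses, and every literal in one or two.

We build a connected graph $H$ with a root $o$.

- Each clause $C$ is a vertex, joined to $o$ by an edge of duration 2.
- Each literal $\ell$ has two vertices, joined by the *literal edge* $y_\ell z_\ell$ of duration 3. Edges of duration 1 join $y_\ell$ to the first clause containing $\ell$, and $z_\ell$ to the second one, or to $o$ if there is no second one.
- Each variable $x$ has two *pivot* vertices. One is joined to $y_x$ and $y_{\neg x}$, and the other to $z_x$ and $z_{\neg x}$, by edges of duration 2.

The pivot edges and literal edges of a variable form a 6-cycle. The edges of duration 1 form disjoint stars centered at $o$ and at the clauses, and these stars cover all vertices except the pivots. An edge of duration 2 can be activated only once, either *early* (steps 1 and 2) or *late* (steps 2 and 3). Let $N$ be the number of vertices. It is linear in the number of clauses.

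Suppose the formula is satisfiable. Activate the edges of the true literals. At each pivot, activate one edge early and the other late. Consider the components formed on the non-pivot vertices by the stars and the true literal edges. Every clause is satisfied, so each component that misses $o$ contains two clauses $C,C'$. For each such component, activate $oC$ early and $oC'$ late.

The edges activated so far form a star at $o$ and one path in each 6-cycle, and these are vertex-disjoint. So they form a forest. At each step, the active ones together with all edges of duration 1 connect $H$. They can therefore be completed to a spanning tree by edges of duration 1. Hence $\mathrm{Opt}(3)=3(N-1)$.

Conversely, take a forest over time of weight $3(N-1)-\delta$. For $t\in\{1,3\}$, let $H_t$ be the spanning subgraph formed by $S_t$ and all edges of duration 1. Together, $H_1$ and $H_3$ have at most $\delta$ components that miss $o$.

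Call a variable *bad* if one of its pivots is isolated in $H_1$ or $H_3$, and *good* otherwise. Each pivot of a good variable has one early and one late edge, so it is a leaf in both graphs. All four pivot edges are active at step 2, so at most one of the two literal edges is used. If one is, make that literal true. Set all remaining variables arbitrarily.

Let $C$ be a violated clause whose variables are all good. No literal edge leaves its star, and the adjacent pivots are leaves. The edge $oC$ is absent from $H_1$ or from $H_3$. In that graph the star of $C$, possibly with some pivots, is a component that misses $o$.

These components are distinct from each other and from the isolated pivots. So the number of such clauses plus the number of bad variables is at most $\delta$, and at most $3\delta$ clauses are violated. If every assignment violates a constant fraction of the clauses, then $\delta=\Omega(N)$, which is the required gap. □

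### B Proof of Claims for Theorem 1

*Proof of Claim 1.* Every arc that avoids the memory nodes leaves $s$, enters $s'$, or goes from $U$ to $V$. Since marks are far apart, the maximal paths entering $m_i$ are
$$s\,p_i\,m_i,\qquad s\,u_i\,m_i,\qquad s\,u\,v\,m_i\quad(v\text{ labeled }i),$$
and the maximal paths leaving it are
$$m_i\,q_i\,s',\qquad m_i\,v_i\,s',\qquad m_i\,u\,v\,s'\quad(u\text{ labeled }i).$$
Thus $\Gamma$ is acyclic and routes have at most seven nodes. Every successor of $s$ is an anchor. We check the three kinds of links other than the shortcuts.

A link that starts at $s$ is an arc to a node of in-degree one, so it is the only path between its ends. Links that end at $s'$ are symmetric.

Consider an arc $u\to v$ from $U$ to $V$. A second path from $u$ to $v$ must pass through some $m_i$. By the lists above, $u$ is $u_i$ or is adjacent to a vertex of $V$ labeled $i$. Similarly $v$ is $v_i$ or is adjacent to a vertex of $U$ labeled $i$. As $uv$ is not the switch edge, two distinct marks are within distance three, a contradiction.

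Consider a link $a\to m_i\to b$, where $b$ is $q_i$, $v_i$ or a vertex of $U$. A path from $a$ that does not start with $a\to m_i$ must have $a=u_i$. It goes to an unlabeled vertex of $V$ other than $v_i$ and then to $s'$, so it misses $b$. On the paths leaving $m_i$, the node $b$ occurs only directly after $m_i$, because $v_i$ has no labeled neighbor. □

*Proof of Claim 2.* Identify true with 1 and false with 0. Let $uv$ be an edge that is open under $x$ and is not a switch edge. We define a state $\sigma(uv,x)$ whose route consists of a left part, the arc $u\to v$, and a right part.

The left part is $s\,u$, or $s\,p_i\,m_i\,u$ if $u$ is labeled $i$. The right part is $v\,s'$, or $v\,m_j\,q_j\,s'$ if $v$ is labeled $j$. At most one of $u,v$ is labeled. Anchors get color 1 in the left part and color 0 in the right part. Each memory node $m_k$ off the route gets color $x_k$.

Since $uv$ is open, a memory node in the right part has bit 0. So the set of elements of color 1 depends only on $u$ and $x$. Likewise the set of elements of color 0 depends only on $v$ and $x$. A step between two such edges is therefore a move.

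For a switch edge use the route $s\,u_i\,m_i\,v_i\,s'$. Give $u_i$ color 1, give $v_i$ color 0, and give each $m_k$ with $k\ne i$ color $x_k$. A 0-move joins this state to the state of the other edge at $u_i$ with $x_i=0$. A 1-move joins it to the state of the other edge at $v_i$ with $x_i=1$. So $x_i$ can be flipped by going once around its cycle in the suitable direction.

A solving walk thus gives moves from $\sigma(e_{\rm in},\mathbf 0)$ to $\sigma(e_{\rm out},\mathbf 1)$. A 1-move joins the first of these to the route $s\,v_0\,s'$ with all colors 0. A 0-move joins the second to the route $s\,u_0\,s'$ with all colors 1. □

The last two claims use the following observation.

(∗∗) Consider a $c$-move and a link of the old route, other than a shortcut, each of whose ends is $s$, $s'$ or an anchor of color $1-c$. Then the link also lies on the new route.

Indeed, both ends lie on the new route, in the same order because $\Gamma$ is acyclic, and Claim 1 applies. Note also that the only routes containing a shortcut are $s\,v_0\,s'$ and $s\,u_0\,s'$.

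*Proof of Claim 3.* Consider a $c$-move. If the old state is uniform of color $c$, the new one has no anchor of color $1-c$, and case 1 holds.

Suppose the old state is uniform of color $1-c$. If the route is unchanged, case 1 holds. Otherwise, by (∗∗), the old route is $s\,v_0\,s'$ or $s\,u_0\,s'$. The only other route through $v_0$ consists of $s$, the arc $e_{\rm in}$ and $s'$, and its new anchor has color $c$. The same holds for $u_0$ and $e_{\rm out}$. This is case 3.

Suppose the old state is split, with a wall from $a$ to $b$. Assume that the left color is $1-c$; the other case is symmetric. The route has at least two anchors, so it contains no shortcut. By (∗∗) its part from $s$ to $a$ is retained. All later anchors of the new route have color $c$, and if there is one, case 2 holds.

Otherwise $a\to s'$ is a link but is not the only path between its ends. By Claim 1 we have $a=u_0$. The old wall is then $e_{\rm out}$, and case 3 holds. □

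*Proof of Claim 4.* A $c$-move preserves the content $1-c$. This follows from the definition of a move if $m_i$ is off the route, and from (∗∗) if it is on the route. The reverse move is also a $c$-move. So the content is $1-c$ before the move if and only if it is $1-c$ after it. □
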